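\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}

\title{The Degree of Extended Justified Representation\\ for Most Committee Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an approval election with $n$ voters and $k$ seats, a committee has EJR degree $d$ if every $\ell$-cohesive group contains $d$ voters who each approve at least $\ell$ winners. When a cohesive group exists, the degree is at most $\lceil n/k\rceil$. Tao, Zhang, and Zhou, who introduced this measure, showed how to reach degree $n/(k(k+1))$ and proved that approximating the optimum within a factor of $k^{1-\eps}$ is NP-hard. Some instances admit no degree above $n/k^2$.

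We show that, on every profile, these barriers concern only a vanishing fraction of the committee sizes. We give a deterministic polynomial-time rule that always satisfies EJR+ and has the following property. For every fixed $\beta>0$, every profile, and every $K$, it achieves EJR degree $\Omega(n/(k\log k))$ for all but $\beta K$ of the sizes $k\le K$. At these sizes, it is an $O(\log k)$-approximation to both the maximum EJR degree and the maximum JR degree. The exceptional sizes depend on the profile, and the hidden constant is polynomial in $\beta$. For fixed $\beta$, the bound is optimal up to the logarithm. The proof shows that exceptional sizes repel each other: of two sizes at a suitable distance, one typically has seats to spare.
\end{abstract}

\section{Introduction}
An approval-based committee voting rule (ABC rule) chooses $k$ winners from a set $C$ of $m$ candidates. Its input is the size $k\le m$ and a profile $\mathbf A=(A_1,\dots,A_n)$, where $A_i\subseteq C$ is the ballot of voter $i\in N=[n]$. We write $u_i(W)=|A_i\cap W|$ for the utility of voter $i$ from $W\subseteq C$, and $N_c$ for the set of voters who approve $c$. The \emph{quota} at size $k$ is $q_k=n/k$. A group of voters is \emph{$\ell$-cohesive} if it has at least $\ell q_k$ members and they approve at least $\ell$ candidates in common.

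\begin{definition}[EJR and EJR+ \cite{aziz17,brill23}]
A committee $W$ of size $k$ satisfies \emph{extended justified representation} (EJR) if, for all $\ell\in[k]$, each $\ell$-cohesive group has a member with $u_i(W)\ge\ell$. It satisfies \emph{EJR+} if, for all $\ell\in[k]$ and $c\notin W$, fewer than $\ell q_k$ voters of $N_c$ have $u_i(W)<\ell$.
\end{definition}

EJR is met as soon as one member of each group is represented. Tao, Zhang, and Zhou~\cite{tao24} proposed to count the represented members.

\begin{definition}[EJR degree \cite{tao24}]
A committee $W$ of size $k$ has \emph{EJR degree} at least $d$ if, for all $\ell\in[k]$, each $\ell$-cohesive group has at least $d$ members with $u_i(W)\ge\ell$. The \emph{JR degree} imposes this only for $\ell=1$. The two maximization problems are called \texttt{MDEJR} and \texttt{MDJR}.
\end{definition}

If a cohesive group exists, both degrees are at most $\lceil n/k\rceil$. Local search for Proportional Approval Voting (PAV) reaches EJR degree $n/(k(k+1))$, and both problems are NP-hard to approximate within a factor of $k^{1-\eps}$~\cite{tao24}. The order $n/k^2$ cannot be improved in the worst case. However, the simplest example for this is very sensitive to $k$.

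\begin{example}\label{ex:parties}
There are five parties with ten candidates each. Each party has $300$ voters who approve exactly its candidates, and $100$ further voters approve everyone. For $k=4$, the quota is $400$, so the supporters of each party form a cohesive group. Some party gets no seat, and the degree is $100$ out of a possible $400$. For $k=5,6,7$, there is no $2$-cohesive group, and giving each party a seat represents every voter.
\end{example}

This raises a question that worst-case bounds do not answer. Can one profile force a small degree for many committee sizes, or is a large degree attainable for most of them? A general profile can contain different, overlapping groups that become critical at different sizes. Nevertheless, we prove that the second alternative always holds.

\subsection{Our Notions}
We obtain a large degree by also serving groups that fall slightly short of $\ell$ quotas. Fix $\delta\in(0,1/8]$.

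\begin{definition}[Safe set]
Let $W\subseteq C$, $q>0$, and let $\ell$ be a positive integer. A candidate $c\notin W$ is a \emph{$q$-violator of $W$ at level $\ell$} if at least $(\ell-\delta)q$ voters of $N_c$ have $u_i(W)<\ell$. If there is none, $W$ is \emph{$q$-safe at level $\ell$}. It is \emph{$q$-safe} if this holds at all levels.
\end{definition}

Safety at a level is preserved when $W$ or $q$ grows. For $q=q_k$, it is automatic at levels above $k$.

\begin{proposition}\label{prop:safe}
A $q_k$-safe committee of size $k$ satisfies EJR+ and has EJR degree at least $\delta n/k$.
\end{proposition}
\begin{proof}
EJR+ is immediate. Consider an $\ell$-cohesive group. If all its common candidates are elected, all its members have utility at least $\ell$. Otherwise, fewer than $(\ell-\delta)q_k$ of its at least $\ell q_k$ members have utility below $\ell$.
\end{proof}

Some committee sizes must be excluded from any guarantee of order $n/k$. We prove the next proposition in Appendix~\ref{app:limits}.

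\begin{proposition}\label{prop:limits}
For every $k\ge2$, there are instances with arbitrarily many voters in which every committee has EJR degree at most $n/k^2$. For every integer $p\ge2$ and every multiple $K$ of $4p$, there is a profile in which $K/(2p)$ of the sizes $k\le K$ admit no EJR degree above $(4/p)\cdot n/k$.
\end{proposition}

\subsection{Our Technical Contributions}
\begin{itemize}
\item We give a deterministic polynomial-time rule that satisfies EJR+ and, for every profile, every $K\le m$, and every $\beta\in(0,1)$, achieves EJR degree
\[
\Omega\left(\frac{\beta^{37}}{\log 2k}\cdot\frac nk\right)
\]
for all but $\beta K$ of the sizes $k\in[K]$ (Theorem~\ref{thm:main}). It uses exactly $k$ seats and makes no assumption on the ballots.
\item For fixed $\beta$ and at these sizes, the rule is an $O(\log 2k)$-approximation to \texttt{MDEJR} and \texttt{MDJR} simultaneously. Its committee also keeps EJR+ after arbitrary changes to $\Omega(n/(k\log 2k))$ ballots (Corollary~\ref{cor:approx}).
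\end{itemize}
The result is asymptotic, and the constants are not optimized. By Proposition~\ref{prop:limits}, the coefficient of $n/k$ must be $O(\beta)$. We do not know whether the logarithm is necessary.

\paragraph{Outline of the proof.}
Give each voter one unit of money and let a seat cost $q_k$. A greedy algorithm finds a safe set, but a voter served at level $\ell$ may overspend by about $\delta/\ell$. In Section~\ref{sec:two}, we serve the levels up to $L$ for two quotas $q$ and $(1+t)q$ together, where $t$ is a small multiple of $1/L$. For one of the two quotas, this saves about a $t/10$ fraction of the money.

Higher levels must be served separately for each quota, and the saving survives only if the two solutions treat the voters of low utility almost identically. In Section~\ref{sec:structure}, we show that a size at which our rule fails forces an approximate price system on the profile. In Section~\ref{sec:rare}, these prices bound the total movement of a local search that passes through a whole range of sizes. Hence its solutions are close enough for most nearby pairs of sizes.

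\subsection{Further Related Work}
The known general guarantees come from the gap between the Hare quota $n/k$ and the Droop quota $n/(k+1)$. Janson~\cite{janson18} proved that PAV satisfies Droop-EJR, Casey and Elkind~\cite{casey25} gave polynomial-time rules for Droop-EJR+, and Becker, Greger, and Peters~\cite{becker26} proved that the Droop core is nonempty. For $\ell=1$, this gap is $n/(k(k+1))$. It also underlies work on robust and sample-based rules~\cite{kehne25,kehne26}.

Becker and Frank~\cite{becker25} study the smallest quota achievable on a given instance. They prove NP-hardness and give algorithms for restricted domains. Han et al.~\cite{han25} study the existence of committees with average justified representation in random profiles. Our profiles are arbitrary, and only $k$ varies. Thresholds of the form $\ell-\delta$ are familiar from divisor methods in apportionment~\cite{balinski01}, where variable house sizes have also been considered~\cite{cembrano24}.

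We use several known tools. Our greedy completion is the Greedy Justified Candidate Rule of Brill and Peters~\cite{brill23} with a shifted threshold. Our local searches adapt the marginal-contribution argument for PAV~\cite{aziz17,aziz18}. Price systems as certificates of proportionality appear, for example, in~\cite{peters21,becker26}. Derandomization by limited independence is standard~\cite{alon86}.

\section{Saving Seats at One of Two Nearby Quotas}\label{sec:two}
In this section, the quota $q$ is arbitrary. Throughout the paper, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants unless $\beta$ is said to be fixed, $\log$ has base two, and $x_+=\max\{x,0\}$. Powers of two may have negative exponents. The \emph{residual budget} of $W$ at level $x>0$ is
\[
Y_x(W)=\sum_{i}\left(1-\frac{u_i(W)}x\right)_+,
\]
and $Y_0(W)=0$. It is nondecreasing in $x$ and nonincreasing in $W$. A \emph{$q$-packing for $W$} is a vector $\nu$ with $0\le\nu_i\le1/(u_i(W)+1)$ for all $i$ and $\sum_{i\in N_c}\nu_i\le q$ for all $c\notin W$. Its \emph{weight} is $|\nu|=\sum_i\nu_i$.

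\subsection{Two Completion Algorithms}
The \emph{greedy completion} of $W$ from level $L$ goes through $\ell=L,\dots,1$ and adds $q$-violators at level $\ell$, one at a time, until none remains.

\begin{proposition}\label{prop:greedy}
The greedy completion $W\cup S$ is $q$-safe at all levels up to $L$, and $q|S|\le(1+2\delta)Y_L(W)$.
\end{proposition}
\begin{proof}
Safety is clear. An addition at level $\ell$ lowers $Y_\ell$ by at least $(1-\delta/\ell)q\ge q/(1+2\delta)$. Moving to the next level does not raise the residual budget.
\end{proof}

The \emph{harmonic completion} of $W$ from level $L$ starts with $S=\emptyset$ and applies the following moves while possible, where $u_i=u_i(W\cup S)$:
\[
\text{add }c\notin W\cup S\text{ if }\sum_{i\in N_c:\,u_i<L}\frac1{u_i+1-\delta}\ge q;
\qquad
\text{delete }c\in S\text{ if }\sum_{i\in N_c:\,u_i\le L}\frac1{u_i-2\delta}<q.
\]

\begin{proposition}\label{prop:harmonic}
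The harmonic completion stops after $\mathrm{poly}(n/q,L,1/\delta)$ moves. Its result $W\cup S$ is $q$-safe at all levels up to $L$, and
\[
q|S|\le(1+4\delta/L)\,Y_L(W)+8\delta|\nu|
\]
for a $q$-packing $\nu$ for $W\cup S$ that is supported on voters with $u_i(W)<L$.
\end{proposition}
\begin{proof}
The potential $\sum_i\sum_{j=1}^{\min\{u_i,L\}}\frac1{j-2\delta}-q|S|$ starts at zero and is $O(n\log 2L)$. A deletion raises it, and an addition raises it by at least $\delta q/L$. This bounds the number of moves. A violator at a level up to $L$ can be added, so none remains.

At the end, let $\nu_i=1/(u_i+1)$ if $u_i<L$ and $\nu_i=0$ otherwise. This is a $q$-packing because no addition is possible. Because no deletion is possible,
\[
q|S|\le\sum_{i:\,1\le u_i\le L}\frac{u_i-u_i(W)}{u_i-2\delta}
\le\sum_{i:\,1\le u_i\le L}\left(1-\frac{u_i(W)}L\right)\left(1+\frac{4\delta}{u_i}\right).
\]
Finally, $4\delta/u_i\le8\delta\nu_i$ when $1\le u_i<L$.
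\end{proof}

\subsection{The Two-Quota Algorithm}
For a power of two $\rho\le1$, a \emph{$\rho$-sample} of a set is a random subset that contains each element with probability $\rho$, with these events $4$-wise independent. All outcomes can be enumerated in time $\mathrm{poly}(m,1/\rho)$; see Appendix~\ref{app:samples}.

Let $q'=(1+t)q$, and let $0\le\ell_0<L$ be integers with $0<tL\le1/160$. Algorithm~\ref{alg:two} maintains a set $V$ that belongs to the solutions for both quotas. At each level, it finds a solution for $q$ and thins it to obtain one for $q'$. The lower levels see only the thinned set, so they do not depend on which quota is used in the end. At level $\ell$, for sets $S,S^+$ disjoint from $V$, define
\[
\theta=(1-\delta/\ell)q,\qquad
\Gamma(S)=Y_\ell(V)-Y_\ell(V\cup S)-\theta|S|,\qquad
\cost(S,S^+)=\tfrac45q|S|+\tfrac15q'|S^+|.
\]
Let $\alpha=(1-t/10)(1+2\delta/(\ell_0+1))$. Put $\alpha_\ell=\alpha$ for $\ell>\ell_0+1$, and $\alpha_{\ell_0+1}=\alpha+2t$.

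\begin{algorithm}[ht]
\caption{Two-Quota Completion}\label{alg:two}
\KwIn{A profile, a set $W$, and parameters $q,t,L,\ell_0$}
\KwOut{Two sets $H,H'$}
$V\gets W$; $\tau\gets$ the power of two in $[2t,4t)$\;
\For{$\ell=L,L-1,\dots,\ell_0+1$}{
$S\gets\emptyset$\;
\Repeat{$S$ was not replaced}{
add $q$-violators of $V\cup S$ at level $\ell$ to $S$ until none remains\;
\ForEach{outcome $Q$ of a $\tau$-sample of $S$}{
$S^-\gets S\setminus Q$; $S^+\gets S^-$\;
add $q'$-violators of $V\cup S^+$ at level $\ell$ to $S^+$ until none remains\;
}
if some outcome has $\Gamma(S^+)>\Gamma(S)$, replace $S$ by that $S^+$\;
}
choose the outcome that minimizes $\cost(S,S^+)+\alpha_\ell Y_{\ell-1}(V\cup S^-)$\;
$S_\ell\gets S$; $S'_\ell\gets S^+$; $V\gets V\cup S^-$\;
}
$H_0\gets$ the set added by the harmonic completion of $V$ from level $\ell_0$ at quota $q$ (empty if $\ell_0=0$)\;
\Return $H=H_0\cup\bigcup_\ell S_\ell$ and $H'=H_0\cup\bigcup_\ell S'_\ell$\;
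\end{algorithm}

\begin{proposition}\label{prop:two}
Algorithm~\ref{alg:two} takes $\mathrm{poly}(n,m,L,1/q,1/t,1/\delta)$ steps. At all levels up to $L$, the set $W\cup H$ is $q$-safe and $W\cup H'$ is $q'$-safe. If every $q$-packing for a superset of $W$ has weight at most $P$, then
\[
\min\{q|H|,q'|H'|\}\le\left(1-\frac t{10}\right)Y_L(W)+4t\ell_0P+O\left(\delta\Bigl(\frac{Y_L(W)}{\ell_0+1}+P\Bigr)\right).
\]
\end{proposition}
\begin{proof}
Both solutions contain $V$, so safety follows from the construction. Fix a level $\ell$. Adding a $q$-violator does not lower $\Gamma$, and adding a $q'$-violator raises it by at least $t\theta$. The value $\Gamma(S)$ is determined by the integers $\ell Y_\ell(V\cup S)\le\ell n$ and $|S|\le m$, so $S$ is replaced only polynomially often. Consider the final $S$. We have $\Gamma(S)\ge0$. Let $I=Y_\ell(V)-Y_\ell(V\cup S)=\theta|S|+\Gamma(S)$. Expectations below are over the sample.

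For a voter with $u_i(V)<\ell$, let $v_i=\min\{u_i(V\cup S),\ell\}$, and mark $p_i=v_i-u_i(V)$ of her approved candidates in $S$. Then $I=\sum_ip_i/\ell$. Let $r_i$ be the number of her marked candidates that lie in $Q$.

\emph{The cost of the level.} Since $\Ex r_i=\tau p_i$, we have $\Ex\Gamma(S^-)\ge(1-\tau)\Gamma(S)$. Every outcome satisfies $\Gamma(S^-)+t\theta|S^+\setminus S^-|\le\Gamma(S^+)\le\Gamma(S)$. Hence $\theta\,\Ex|S^+\setminus S^-|\le4\Gamma(S)$, and
\begin{align*}
\frac\theta q\,\Ex\cost(S,S^+)
&\le\tfrac45\theta|S|+\tfrac15(1+t)\bigl((1-2t)\theta|S|+4\Gamma(S)\bigr)\\
&\le(1-t/5)\bigl(\theta|S|+\Gamma(S)\bigr).
\end{align*}
As $q/\theta\le1+2\delta/(\ell_0+1)$, this gives $\Ex\cost(S,S^+)\le\alpha(1-t/10)I$.

\emph{The residual budget.} We claim that
\begin{equation}\label{eq:thin}
\Ex Y_{\ell-1}(V\cup S^-)\le Y_\ell(V\cup S)+tI/20.
\end{equation}
This is trivial for $\ell=1$, so let $\ell\ge2$. Voters with $u_i(V)\ge\ell$ contribute nothing. A voter with $v_i<\ell$ contributes at most $1-(1-\tau)v_i/(\ell-1)\le1-v_i/\ell$ to the left side, because $\tau\le1/\ell$. A voter with $v_i=\ell$ contributes only if she loses at least two marked candidates. Her contribution is at most
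\[
\frac{\Ex(r_i-1)_+}{\ell-1}\le\frac{\Ex\binom{r_i}2}{\ell-1}\le\frac{\tau^2p_i}2\le\frac t{20}\cdot\frac{p_i}\ell .
\]
This proves~\eqref{eq:thin}.

\emph{Summing over the levels.} The two estimates give
\[
\Ex\bigl[\cost(S,S^+)+\alpha Y_{\ell-1}(V\cup S^-)\bigr]\le\alpha Y_\ell(V)-\alpha tI/20.
\]
So the quantity minimized by the algorithm is at most $\alpha Y_\ell(V)$, except possibly when $\ell=\ell_0+1\ge2$. In that case, \eqref{eq:thin} and $2t\le\alpha$ bound it by $\alpha Y_\ell(V)+2tY_\ell(V\cup S)$. Weights $1/\ell$ on the voters with $u_i(V\cup S)<\ell$ form a $q$-packing, so $Y_\ell(V\cup S)\le\ell P\le2\ell_0P$. Telescoping, the final $V$ satisfies
\[
\sum_\ell\cost(S_\ell,S'_\ell)+(\alpha+2t)Y_{\ell_0}(V)\le\alpha Y_L(W)+4t\ell_0P.
\]
By Proposition~\ref{prop:harmonic}, $q'|H_0|\le(1+t)Y_{\ell_0}(V)+O(\delta(Y_L(W)/(\ell_0+1)+P))$. Since $1+t\le\alpha+2t$, the stated bound holds for $\frac45q|H|+\frac15q'|H'|$, and hence for the minimum.
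\end{proof}

\section{The Structure of Exceptional Committee Sizes}\label{sec:structure}
Our rule tries polynomially many sets and keeps one that is safe and small enough. In Section~\ref{sec:rule}, we list these sets. The rest of the section describes the profile when all of them are too large.

\subsection{The Voting Rule}\label{sec:rule}
For integers $2\le\Lambda\le k$, the \emph{anchor} $T(k,\Lambda)$ is obtained from $T=\emptyset$ by applying the following moves while possible:
\begin{align*}
&\text{add }c\notin T\text{ if }\sum_{i\in N_c}\frac1{\max\{u_i(T),\Lambda\}}\ge\Bigl(1+\frac1{2k}\Bigr)q_k;\\
&\text{delete }c\in T\text{ if }\sum_{i\in N_c}\frac1{\max\{u_i(T)-1,\Lambda\}}<q_k.
\end{align*}
Every move raises $\sum_i\sum_{j=0}^{u_i(T)-1}1/\max\{j,\Lambda\}-q_k|T|$, and an addition raises it by at least $q_k/(2k)$. So this takes polynomial time. Ties in all our procedures are broken in a fixed way.

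Given $\delta$, the \emph{trials} for size $k$ are the following sets. The completions use quota $q_k$.
\begin{enumerate}
\item[(T1)] The harmonic completion of $\emptyset$ from level $k$.
\item[(T2)] For each $\Lambda$, the harmonic completion of $T(k,\Lambda)$ from level $\Lambda$.
\item[(T3)] For each $\Lambda$, each power of two $\rho\in[1/k,1/16]$, and each outcome $B$ of a $\rho$-sample of $T(k,\Lambda)$, the greedy completion of $B$ from level $k$.
\item[(T4)] The two outputs of the procedure \textsc{Pair} of Section~\ref{sec:pair}, for each admissible choice of its six integer parameters in $[0,2k]$.
\end{enumerate}
We call $k$ \emph{$\delta$-good} if some trial is $q_k$-safe and has at most $k$ members. Otherwise $k$ is \emph{$\delta$-bad}.

\begin{algorithm}[ht]
\caption{The Voting Rule}\label{alg:rule}
\KwIn{An instance $(N,C,\mathbf A,k)$}
\KwOut{A committee of size $k$}
\For{$\delta=1/8,1/16,1/32,\dots$}{
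\If{some trial $W$ is $q_k$-safe and $|W|\le k$}{\Return any $k$ candidates that include $W$\;}
}
\end{algorithm}

For the analysis, fix $\beta\in(0,1)$. We use three absolute constants: a small $\kappa_0$, then a large $\kappa_1$, and then a small $\kappa_2$, chosen in this order. Hidden constants in the analysis do not depend on them. Through Proposition~\ref{prop:count}, we assume that
\begin{equation}\label{eq:standing}
k^*\text{ is $\delta$-bad}\qquad\text{and}\qquad\delta\le\frac{\kappa_2\beta^{37}}{\log 2k^*}.
\end{equation}
Put $q^*=n/k^*$ and $\Lambda_0=\lceil(\kappa_1/\beta)^{36}\rceil$, so that $\delta\Lambda_0\le1/16$. Let $P\le n$ be the largest weight of a $2q^*$-packing for any set $W\subseteq C$.

Trial (T1) is safe, so it has at least $k^*+1$ members. Proposition~\ref{prop:harmonic} gives $n+q^*\le n+4\delta q^*+8\delta P$. Hence
\begin{equation}\label{eq:Plower}
P\ge\frac{q^*}{16\delta}\qquad\text{and}\qquad k^*\ge\frac1{16\delta}.
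\end{equation}
These two bounds use only that $k^*$ is $\delta$-bad. Under~\eqref{eq:standing}, they imply $\Lambda_0\le k^*$.

\subsection{Prices}
The next proposition says that if voter $i$ offers $1/\lambda_i$ for each candidate she approves, then no set collects much more than its cost.

\begin{proposition}\label{prop:prices}
Let $2\le\Lambda\le k^*$, $T=T(k^*,\Lambda)$, $a_i=u_i(T)$, $\lambda_i=\max\{a_i,\Lambda\}$, and $X=\sum_i1/\lambda_i$. Then $|T|\le2k^*$, $X\ge q^*/2$, and
\begin{align}
q^*|B|&\le\sum_i u_i(B)/\lambda_i+2X&&\text{for all }B\subseteq T,\label{eq:afford}\\
\sum_iu_i(W)/\lambda_i&\le q^*|W|+O(X+\delta\min\{\Lambda X,P\})&&\text{whenever }|W|\le4k^*.\label{eq:prices}
\end{align}
\end{proposition}
\begin{proof}
Let $\pi(c)=\sum_{i\in N_c}1/\lambda_i$ and $\pi^+(c)=\sum_{i\in N_c}1/\max\{a_i-1,\Lambda\}\ge\pi(c)$. Every $c\in T$ has $\pi^+(c)\ge q^*$. Also, $a_i(1/\max\{a_i-1,\Lambda\}-1/\lambda_i)\le2/\lambda_i$, so $\sum_{c\in T}(\pi^+(c)-\pi(c))\le2X$. This proves~\eqref{eq:afford}. In particular, $q^*|T|\le n+2X\le2n$. Thus $\lambda_i\le2k^*$ and $X\ge q^*/2$.

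A violator at a level $\ell$ with $\Lambda<\ell\le k^*$ would have $\pi(c)\ge q^*(\ell-\delta)/(\ell-1)$ and could be added. So $T$ is safe above level $\Lambda$, and trial (T2) is safe. It therefore has more than $k^*$ members. At most $\Lambda X$ voters have $a_i<\Lambda$, so Proposition~\ref{prop:harmonic} yields
\[
n<q^*|T|+Y_\Lambda(T)+4\delta X+8\delta\min\{\Lambda X,P\}.
\]
Since $n-Y_\Lambda(T)=\sum_{c\in T}\pi(c)$, we obtain
\[
\sum_{c\in T}(\pi(c)-q^*)_+\le\sum_{c\in T}(\pi^+(c)-q^*)\le3X+8\delta\min\{\Lambda X,P\}.
\]
Every $c\notin T$ has $\pi(c)\le q^*+q^*/(2k^*)$. Summing $\pi(c)$ over $c\in W$ proves~\eqref{eq:prices}.
\end{proof}

From now on, $T,a_i,\lambda_i,X$ refer to the anchor $T(k^*,\Lambda_0)$. For this anchor, the error term in~\eqref{eq:prices} is $O(X)$. Note that at most $xX$ voters have $\lambda_i\le x$.

\subsection{Most Voters Are Served near Their Own Level}
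A candidate in $T$ may be financed by voters with very different values of $\lambda_i$. We next construct a set in which most voters pay mainly for candidates bought at levels close to $\lambda_i$.

Let $B$ be a $\rho$-sample of $T$, and run trial (T3). Let $E$ be the set of candidates added at levels above $\Lambda_0$. By Proposition~\ref{prop:greedy}, $|E|\le2k^*$. For $c\in E$, let $\ell_c$ be its level. Its \emph{payers} are the voters of $N_c$ whose utility was below $\ell_c$ just before it was added. Let $E_i\subseteq E$ be the set of candidates for which $i$ is a payer. Define
\begin{gather*}
f_i=u_i(B),\qquad e_i=|E_i|,\qquad z_i=\max\{f_i+e_i,\Lambda_0\},\qquad y_i=z_i/\lambda_i,\\
h_i=\frac{(y_i-1)^2}{y_i},\qquad s_i=\sum_{c\in E_i}\Bigl(\frac1{z_i}-\frac1{\ell_c}\Bigr),\qquad\xi_i=\frac{f_i-\rho a_i}{\rho\lambda_i},\\
\omega=q^*\sum_{c\in E}\frac1{\ell_c},\qquad\Delta=q^*|E|-\sum_i\frac{e_i}{\lambda_i}.
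\end{gather*}
Before her last payment, voter $i$ had utility at least $f_i+e_i-1$. Since levels decrease, $\ell_c\ge z_i$ for all $c\in E_i$. Thus every term of $s_i$ is nonnegative.

\begin{proposition}\label{prop:rigid}
For every power of two $\rho\in[1/k^*,1/16]$, there is an outcome $B$ for which $\sum_ih_i$, $\sum_is_i$, $\sum_i\xi_i^2$, $\omega$, and $\Delta$ are all at most $O(X/\rho^3)$.
\end{proposition}
\begin{proof}
By $4$-wise independence, $\Ex\xi_i^2\le1/(\rho\lambda_i)$ and $\Ex\xi_i^4\le4/(\rho^3\lambda_i^2)$. We always have $y_i\ge1/\lambda_i$. If $\xi_i\ge-1/2$, then $y_i\ge\rho/2$: either $\lambda_i=\Lambda_0$ and $y_i\ge1$, or $\lambda_i=a_i$ and $f_i\ge\rho\lambda_i/2$. Therefore
\begin{equation}\label{eq:moments}
\Ex\frac1{z_i}\le\frac2{\rho\lambda_i}+4\Ex\xi_i^2\le\frac6{\rho\lambda_i},
\qquad
\Ex\frac{\xi_i^2}{y_i}\le\frac2\rho\Ex\xi_i^2+4\lambda_i\Ex\xi_i^4\le\frac{18}{\rho^3\lambda_i}.
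\end{equation}
Each $c\in E$ has at least $(\ell_c-\delta)q^*$ payers. Hence
\begin{equation}\label{eq:omega}
\omega\le2\sum_i\sum_{c\in E_i}\frac1{\ell_c^2}\le2\sum_i\frac1{z_i},
\qquad
q^*|E|\le\sum_i\Bigl(\frac{e_i}{z_i}-s_i\Bigr)+\delta\omega.
\end{equation}
We also have $Y_{\Lambda_0}(B\cup E)\le\sum_i(1-(f_i+e_i)/z_i)\le\Lambda_0\sum_i1/z_i$. The trial is safe, so it has more than $k^*$ members. Applying Proposition~\ref{prop:greedy} to its last $\Lambda_0$ levels gives
\[
\sum_i\frac{f_i+e_i}{z_i}\le q^*|B|+q^*|E|+\sum_i\frac1{z_i}.
\]
Let $\mu=\rho/(1-\rho)$, and write $q^*|E|=(1+\mu)q^*|E|-\mu\sum_ie_i/\lambda_i-\mu\Delta$. Using \eqref{eq:afford} and~\eqref{eq:omega}, we get
\begin{equation}\label{eq:rigid}
\sum_i\frac{(\mu e_i-f_i)(y_i-1)}{z_i}+\sum_is_i+\mu\Delta\le O\Bigl(X+\sum_i\frac1{z_i}\Bigr).
\end{equation}
Replacing $e_i$ by $z_i-f_i$ does not increase a term of the first sum, because $e_i<z_i-f_i$ implies $y_i\le1$. After this replacement, the term equals
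\[
\frac{\mu(y_i-1)(y_i-a_i/\lambda_i-\xi_i)}{y_i}
\ge\frac{\mu(y_i-1)(y_i-1-\xi_i)}{y_i}
\ge\frac\mu2\Bigl(h_i-\frac{\xi_i^2}{y_i}\Bigr).
\]
The first inequality holds because $a_i<\lambda_i$ implies $y_i\ge1$. Taking expectations in~\eqref{eq:rigid} and using~\eqref{eq:moments}, we obtain
\[
\Ex\Bigl[\frac\mu2\sum_ih_i+\sum_is_i+\mu\Delta\Bigr]\le O(X/\rho^2).
\]
By~\eqref{eq:prices}, every outcome has $\Delta\ge-O(X)$. So $\sum_i(h_i+s_i+\xi_i^2)+\omega+\Delta_+$ has expectation $O(X/\rho^3)$, and some outcome meets this bound.
\end{proof}

Our first use of this structure bounds the cost of the shift $\delta$.

\begin{proposition}\label{prop:packing}
$P=O(\Lambda_0X)$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:rigid} with $\rho=1/16$, and let $\nu$ be a $2q^*$-packing for $W$. Only $O(\Lambda_0X)$ voters have $\lambda_i\le2\Lambda_0$, $h_i>1/2$, $s_i>1/4$, or $\xi_i^2>1$. The voters with $u_i(W)\ge\lambda_i/8$ have total weight at most $8X$.

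Every other voter has $z_i\ge\lambda_i/2>\Lambda_0$ and $f_i\le\lambda_i/8$. So $\sum_{c\in E_i}1/\ell_c=1-f_i/z_i-s_i\ge1/2$. Each term is at most $2/\lambda_i$, and hence $\sum_{c\in E_i\setminus W}1/\ell_c\ge1/4$. The total weight of these voters is therefore at most $4\sum_{c\in E\setminus W}2q^*/\ell_c\le8\omega=O(X)$.
\end{proof}

\subsection{Choosing a Scale}
We now choose the level $\Lambda$ near which Algorithm~\ref{alg:two} will start. This is the only step that loses a logarithm.

\begin{proposition}\label{prop:scale}
There are $R\ge1$, a power of two $\eps\le\kappa_0\beta/R$, and an integer $\Lambda>\Lambda_0$ such that
\begin{enumerate}
\item $\delta\Lambda_0\le\eps$, $\eps^{-36}\le\Lambda\le k^*$, and $\Lambda=O(R\eps k^*)$;
\item the number $M$ of voters with $\lambda_i\le\Lambda$ satisfies $\Lambda X/(4R)\le M\le\Lambda X$;
\item for $w\in\{\eps^2,\eps^6\}$, only $O(w\Lambda X)$ voters have $|\lambda_i/\Lambda-1|<w$.
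\end{enumerate}
\end{proposition}
\begin{proof}
For $0\le j\le\log 2k^*$, let $X_j$ be the sum of $1/\lambda_i$ over the voters with $2^j\Lambda_0\le\lambda_i<2^{j+1}\Lambda_0$. The numbers $1/\log 2k^*+2^{-j/36}$ have sum $O(1)$. So for some $j$,
\[
R:=X/X_j=O\bigl(\min\{\log 2k^*,2^{j/36}\}\bigr).
\]
Let $\eps$ be the largest power of two not exceeding $\kappa_0\beta/R$. The choices of $\kappa_1$ and $\kappa_2$ give $\eps^{-36}\le2^j\Lambda_0$ and $\delta\Lambda_0\le\eps$.

Let $\Lambda_1=2^{j+1}\Lambda_0$, and draw an integer $\Lambda$ uniformly from $[\Lambda_1,2\Lambda_1)$. Item~2 always holds, since $M\ge2^j\Lambda_0X_j$. A voter counted in item~3 has $\lambda_i\le3\Lambda_1$, and she is counted for $O(w\Lambda_1)$ values of $\Lambda$. The expected count is thus $O(w\Lambda_1X)$. By Markov's inequality, some $\Lambda$ works for both values of $w$.

Finally, \eqref{eq:Plower} and Proposition~\ref{prop:packing} give $X=\Omega(q^*/(\delta\Lambda_0))=\Omega(q^*/\eps)$. Hence $\Lambda\le4Rn/X=O(R\eps k^*)$, which is at most $k^*$ for small $\kappa_0$.
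\end{proof}

We fix these parameters. Note that $\delta P=O(\eps X)$.

\section{The Number of Exceptional Committee Sizes}\label{sec:rare}
In this section, $k$ ranges over the integers in $[k^*/2,k^*]$. Put $\Lambda_k=\Lambda k/k^*$ and $D=1/\eps$. In Section~\ref{sec:sequence}, we serve the levels above $\Lambda_k+D$ by sets that change slowly with $k$. In Section~\ref{sec:pair}, we complete two of these sets by Algorithm~\ref{alg:two}. Section~\ref{sec:main} proves the main theorem.

\subsection{A Slowly Changing Sequence of Committees}\label{sec:sequence}
Let $g(x)=x$ for $0\le x\le1$ and $g(x)=1+\ln x$ for $x\ge1$. With $\gamma=1/2-2\delta$, our potential is
\[
\Psi_k(W)=\sum_ig(x_i)-q_k|W|,\qquad\text{where }x_i=\frac{u_i(W)+\gamma}{\Lambda_k}.
\]
To compare it with the prices, put $b_i=\lambda_i/\Lambda$ and
\begin{gather*}
d_i(x)=(\ln b_i)_++x/b_i-g(x),\qquad U=\sum_i(\ln b_i)_+,\\
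G_k(W)=\sum_id_i(x_i),\qquad Z_k(W)=\sum_i\frac1{\max\{u_i(W),\Lambda_k\}}.
\end{gather*}
We have $g(x)\le x$. If $b_i\ge1$, then $d_i$ is nonincreasing on $[0,b_i]$, and for $x\ge1$ it equals $r-1-\ln r$ with $r=x/b_i$. This expression is nonnegative, and is at least $(1-r)^2/2$ for $r\le1$. Consequently $d_i\ge0$, and for $0<w\le1/2$,
\begin{equation}\label{eq:gap}
d_i(x)\ge
\begin{cases}
wx&\text{if }b_i\le1-w,\\
w^2/18&\text{if }b_i\ge1+w\text{ and }x\le1+w/2,\\
1/8&\text{if }\max\{x,1\}\le b_i/2.
\end{cases}
\end{equation}
Suppose $|W|\le4k^*$. Multiplying \eqref{eq:prices} by $k^*/k$ gives $\sum_ix_i/b_i\le q_k|W|+O(X)$. Also, a voter with $\max\{x_i,1\}>b_i/2$ contributes $O(1/\lambda_i)$ to $Z_k(W)$, and there are at most $8G_k(W)$ other voters. Hence
\begin{equation}\label{eq:upper}
G_k(W)\le U-\Psi_k(W)+O(X),\qquad Z_k(W)=O\bigl(X+G_k(W)/\Lambda\bigr).
\end{equation}

Our sequence will start from the second anchor $T'=T(k^*,\Lambda)$. We first show that its potential is nearly as large as possible.

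\begin{proposition}\label{prop:start}
We have $\Psi_{k^*}(T')\ge U-O(\eps^6\Lambda X)$. Moreover, $\Psi_k(W)\le\Psi_{k^*}(T')+O(X)$ for all $k$ and all $W$ with $|W|\le4k^*$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:rigid} with $\rho=\eps^6$, and let $W^\circ=B\cup\{c\in E:\ell_c\ge\Lambda\}$. Then $|W^\circ|\le4k^*$. Put $e_i^\circ=|E_i\cap W^\circ|$ and $v_i=f_i+e_i^\circ\le\min\{u_i(W^\circ),z_i\}$. We apply \eqref{eq:afford} to $B$, the bound on $\Delta$ to $E$, and \eqref{eq:prices} to $E\setminus W^\circ$. Together they give $q^*|W^\circ|\le\sum_iv_i/\lambda_i+O(X/\rho^3)$, so
\[
\Psi_{k^*}(W^\circ)\ge U-\sum_id_i(v_i/\Lambda)-O(X/\rho^3).
\]
We bound $d_i=d_i(v_i/\Lambda)$ in three cases.
\begin{description}
\item[Case 1: $|b_i-1|<\rho$.] Here $d_i\le1+y_i\le3+h_i$. There are $O(\rho\Lambda X)$ such voters.
\item[Case 2: $b_i\le1-\rho$.] Here $d_i\le f_i/\lambda_i+e_i^\circ/\lambda_i$, and $f_i/\lambda_i\le\rho(2+\xi_i^2)$. If $y_i\ge1+\rho/2$, then $e_i^\circ/\lambda_i\le y_i\le9h_i/\rho^2$. Otherwise $z_i\le(1-\rho/2)\Lambda$, so $s_i\ge e_i^\circ(1/z_i-1/\Lambda)\ge\rho e_i^\circ/(4\lambda_i)$. There are at most $\Lambda X$ voters in this case.
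\item[Case 3: $b_i\ge1+\rho$.] If $z_i\ge\Lambda$, then $v_i=z_i$ and $d_i=y_i-1-\ln y_i\le h_i$. Otherwise $y_i<1/b_i\le1-\rho/2$, and $d_i\le\ln b_i\le(1-y_i)/y_i\le2h_i/\rho$.
\end{description}
The sum is $O(\rho\Lambda X+X/\rho^5)$. Since $\Lambda\ge\rho^{-6}$, we obtain $\Psi_{k^*}(W^\circ)\ge U-O(\eps^6\Lambda X)$.

Now apply Proposition~\ref{prop:prices} to $T'$. Write $\lambda'_i=\max\{u_i(T'),\Lambda\}$, $X'=Z_{k^*}(T')$, and $U'=\sum_i\ln(\lambda'_i/\Lambda)$. Inequality \eqref{eq:afford} gives $\Psi_{k^*}(T')\ge U'-2X'$. The argument for \eqref{eq:upper}, with $\lambda_i'$ in place of $\lambda_i$, gives $\Psi_k(W)\le U'+O(X'+\delta P)$. Thus
\[
\Psi_k(W)\le\Psi_{k^*}(T')+O(X+X')\qquad\text{whenever }|W|\le4k^*.
\]
Taking $k=k^*$ and $W=W^\circ$ shows that $\Psi_{k^*}(T')\ge U-O(\eps^6\Lambda X+X')$. By~\eqref{eq:upper}, $X'=O(X+X'/\Lambda)$. As $\Lambda$ exceeds a large constant, $X'=O(X)$, and both claims follow.
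\end{proof}

We now define the sequence. Start with $W=T'$, and go through the \emph{stages} $k=k^*,k^*-1,\dots,\lceil k^*/2\rceil$. In stage $k$, apply the following moves while possible, and call the result $W_k$.
\begin{itemize}
\item Add a $q_k$-violator at a level $\ell>\Lambda_k+D$.
\item Delete $c\in W$ if $\sum_{i\in N_c}\phi_k(u_i(W))<q_k$, where
\[
\phi_k(u)=\begin{cases}1/\Lambda_k&\text{if }u\le\Lambda_k,\\ 1/(u-2\delta)+1/u^3&\text{if }u>\Lambda_k.\end{cases}
\]
\end{itemize}
A \emph{low receipt} occurs when a voter whose utility is at most $\Lambda_k+1$ approves the candidate being added. Let $J_k$ be the number of low receipts in stage $k$. Define
\[
\bar Y_k=Y_{\Lambda_k}(W_k),\qquad
F_k=\sum_{i:\,u_i(W_k)\le\Lambda_k+2D}\frac{u_i(W_k)}{\Lambda_k},\qquad
\chi_k=\frac{J_k}\Lambda+|\bar Y_k-\bar Y_{k+1}|\quad(k<k^*).
\]
The number $\chi_k$ measures how much stage $k$ affects the voters of low utility.

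\begin{proposition}\label{prop:sequence}
For any integers $8\le D\le\Lambda\le k^*$, the sequence is computed in time $\mathrm{poly}(n,m,k^*,1/\delta)$, and $W_k$ is $q_k$-safe at all levels above $\Lambda_k+D$. For the parameters fixed above,
\begin{enumerate}
\item $q_k|W_k|\le n-\bar Y_k+O(\eps X)$;
\item $F_k$ and $|\bar Y_k-M|$ are $O(\eps^2\Lambda X)$;
\item $\sum_k\chi_k=O(\eps\Lambda X)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Single moves.} When the utility of a voter rises from $u-1$ to $u$, her term in $\Psi_k$ rises by
\[
\iota(u)=\int_{u-1+\gamma}^{u+\gamma}\frac{dx}{\max\{x,\Lambda_k\}}.
\]
This is nonincreasing in $u$, and the interval has midpoint $z=u-2\delta$. We have $\iota(u)\le\phi_k(u)$, since $\ln\frac{z+1/2}{z-1/2}\le1/z+1/u^3$ for $u>4$. So deletions raise $\Psi_k$.

Consider an addition at level $\ell$. By Jensen's inequality, each of the at least $(\ell-\delta)q_k$ supporters with utility below $\ell$ gains at least $\iota(\ell)\ge1/(\ell-2\delta)$. A voter with a low receipt gains at least $1/(\Lambda_k+3)$, which exceeds $1/(\ell-2\delta)$ by at least $D/(8\Lambda^2)$. So $\Psi_k$ rises by at least $\delta q_k/k$, plus $D/(8\Lambda^2)$ for each low receipt. As $|\Psi_k|$ is polynomially bounded, this proves the running time. Safety is clear.

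At the end of a stage, no deletion is possible. Hence
\begin{equation}\label{eq:size}
q_k|W_k|\le\sum_iu_i(W_k)\phi_k(u_i(W_k))\le n-\bar Y_k+(4\delta+1/\Lambda_k)Z_k(W_k).
\end{equation}
In particular, $|W_k|\le2k$.

\emph{Changing the size.} Passing from $k$ to $k-1$ multiplies the quota and every $x_i$ by $r=k/(k-1)$. We have $g(rx)-g(x)\ge\min\{x,1\}\ln r$. With~\eqref{eq:size} and $X\ge q^*/2$, this gives
\[
\Psi_{k-1}(W_k)-\Psi_k(W_k)\ge(n-\bar Y_k)\ln r-(r-1)q_k|W_k|\ge-O\bigl((X+Z_k(W_k))/k^*\bigr).
\]
Let $G=\max_kG_k(W_k)$. Summing all changes and using~\eqref{eq:upper}, we get
\begin{equation}\label{eq:sum}
\Psi_k(W_k)\ge\Psi_{k^*}(T')+\frac D{8\Lambda^2}\sum_{j\ge k}J_j-O(X+G/\Lambda).
\end{equation}
By \eqref{eq:upper} and Proposition~\ref{prop:start}, $G=O(\eps^6\Lambda X+G/\Lambda)$. Hence $G=O(\eps^6\Lambda X)$ and $Z_k(W_k)=O(X)$. Item~1 now follows from~\eqref{eq:size}.

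\emph{Item 2.} Use \eqref{eq:gap} with $w=\eps^2$. There are $O(w\Lambda X)$ voters with $|b_i-1|<w$. The sum of $x_i$ over the voters with $b_i\le1-w$ is at most $G/w$. A voter with $u_i(W_k)\le\Lambda_k+2D$ has $x_i\le1+w/2$, so at most $18G/w^2$ such voters have $b_i\ge1+w$. All three quantities are $O(\eps^2\Lambda X)$, which proves both bounds.

\emph{Item 3.} By \eqref{eq:sum} and the second part of Proposition~\ref{prop:start}, $\sum_kJ_k/\Lambda=O(\Lambda X/D)=O(\eps\Lambda X)$. The residual budget falls only through the change of $\Lambda_k$ and through low receipts, so
\[
\bar Y_{k+1}-\bar Y_k\le F_{k+1}/k+J_k/\Lambda_k.
\]
Its decreases over all stages thus total $O(\eps\Lambda X)$. By item~2, its net change is $O(\eps^2\Lambda X)$. So its increases also total $O(\eps\Lambda X)$.
\end{proof}

\subsection{Exceptional Sizes Repel Each Other}\label{sec:pair}
The procedure \textsc{Pair} takes integers $(k^*,\Lambda,D,k,k',\ell_0)$. Put $L=\lfloor\Lambda_k\rfloor+D$ and $t=k/k'-1$. The parameters are \emph{admissible} if
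\[
8\le D\le\Lambda\le k^*,\qquad\frac{k^*}2\le k'<k\le k^*,\qquad k-k'\le\frac{k^*}{640\Lambda},\qquad0\le\ell_0<L.
\]
Then $tL\le1/160$ and $\Lambda_k<\Lambda_{k'}+1$.

The procedure computes the sequence of Section~\ref{sec:sequence} and builds an auxiliary profile. Call a voter \emph{low} if her utility is at most $\Lambda_k$ at every moment from $W_k$ to $W_{k'}$. A low voter has one copy, whose \emph{base} is $W_k\cap W_{k'}$. Every other voter has two copies, with bases $W_k$ and $W_{k'}$. We add a set $C_0$ of $m$ dummy candidates. A copy of $i$ with base $B$ approves $A_i\setminus B$ and $u_i(B)$ dummies. Thus its utility from $C_0\cup S$ is $u_i(B\cup S)$ for all $S\subseteq C$.

The procedure runs Algorithm~\ref{alg:two} on this profile, starting from $C_0$, with parameters $q_k,t,L,\ell_0$. It outputs $W_k\cup H$ and $W_{k'}\cup H'$.

The first output is $q_k$-safe in the original profile. Above level $L$, this holds already for $W_k$. For the other levels, note that every voter has a copy whose base is contained in $W_k$. A violator of $W_k\cup H$ would therefore be a violator of $C_0\cup H$ in the auxiliary profile. In the same way, the second output is $q_{k'}$-safe.

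\begin{proposition}\label{prop:pair}
Suppose that $k'<k$ are $\delta$-bad sizes in $[k^*/2,k^*]$ with $k-k'\le k^*/(640\Lambda)$. Let $\chi=\sum_{k'\le j<k}\chi_j$. Then
\[
k-k'=O\left(\frac{Rk^*(\chi+\eps X)}{\Lambda X}\right).
\]
\end{proposition}
\begin{proof}
We first bound the residual budget $Y^{\rm aux}$ of $C_0$ at level $L$ in the auxiliary profile. Let $j_i$ count the low receipts of voter $i$ in stages $k-1,\dots,k'$. Then $\sum_ij_i\le\Lambda\chi$. A low voter has $u_i(W_k\cap W_{k'})\ge u_i(W_{k'})-j_i$. Any other voter exceeds $\Lambda_k$ at some moment, so $j_i\ge\Lambda_k-u_i(W_k)$. Hence
\[
Y^{\rm aux}\le Y_L(W_{k'})+\sum_i\frac{j_i}{\Lambda_k}+\bigl(Y_L(W_k)-\bar Y_k\bigr).
\]
For $j\in\{k,k'\}$, we have $\Lambda_j\le L\le\Lambda_j+2D$. Comparing the terms voter by voter gives $Y_L(W_j)-\bar Y_j\le(2D/L)F_j=O(\eps X)$. With $Y=\min\{\bar Y_k,\bar Y_{k'}\}$, we conclude that
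\[
Y^{\rm aux}\le Y+O(\chi+\eps X).
\]
Also, $M/2\le Y\le2M$, by item~2 of Proposition~\ref{prop:sequence} and $\eps^2\Lambda X\le4\kappa_0M$.

Consider a $q_k$-packing for $C_0\cup S$ in the auxiliary profile. Split it according to the three kinds of copies. The part with base $B$ is a $2q^*$-packing for $B\cup S$ in the original profile. So the total weight is at most $3P$.

By Proposition~\ref{prop:packing}, there is an absolute constant $\kappa_3\ge1$ with $480P\le\kappa_3\Lambda_0X$. Choose $\ell_0=\lfloor M/(\kappa_3\Lambda_0X)\rfloor$. Then $\ell_0\le\Lambda/\Lambda_0<L$, $12\ell_0P\le M/40$, and $\delta M/(\ell_0+1)=O(\eps X)$. Proposition~\ref{prop:two} gives
\[
\min\{q_k|H|,q_{k'}|H'|\}\le Y-\frac{tM}{20}+\frac{tM}{40}+O(\chi+\eps X).
\]
On the other hand, the two outputs are safe trials for $k$ and $k'$, so both are too large. By item~1 of Proposition~\ref{prop:sequence}, the left side is at least $Y-O(\eps X)$. Thus $tM=O(\chi+\eps X)$. The claim follows from $k-k'\le tk^*$ and $M\ge\Lambda X/(4R)$.
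\end{proof}

\subsection{The Degree Guarantee}\label{sec:main}

\begin{proposition}\label{prop:count}
Under assumption~\eqref{eq:standing}, at most $\beta k^*$ sizes in $[k^*/2,k^*]$ are $\delta$-bad.
\end{proposition}
\begin{proof}
Partition the range into $320\Lambda$ intervals of length $k^*/(640\Lambda)$. In each interval with at least two bad sizes, apply Proposition~\ref{prop:pair} to the smallest and the largest one. Each $\chi_j$ is used at most once. By Propositions~\ref{prop:scale} and~\ref{prop:sequence}, the number of bad sizes is at most
\[
320\Lambda+O\left(\frac{Rk^*}{\Lambda X}\Bigl(\sum_j\chi_j+\eps\Lambda X\Bigr)\right)=O(R\eps k^*)=O(\kappa_0\beta k^*).
\]
This is at most $\beta k^*$ for small $\kappa_0$.
\end{proof}

The main theorem follows by applying this bound on each dyadic range of sizes.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:rule} is deterministic, runs in polynomial time, and always satisfies EJR+. There is an absolute constant $\kappa>0$ such that, for every profile, every $K\le m$, and every $\beta\in(0,1)$, its committee has EJR degree at least
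\[
\frac{\kappa\beta^{37}}{\log 2k}\cdot\frac nk
\]
for all but at most $\beta K$ of the sizes $k\in[K]$.
\end{theorem}
\begin{proof}
By~\eqref{eq:Plower}, $k$ is $\delta$-good once $\delta<1/(16k)$. So the algorithm stops with $1/\delta=O(k)$. There are polynomially many trials, and each is computed and tested in polynomial time with rational arithmetic. The output is safe, so it satisfies EJR+.

For an integer $r\ge0$ with $2^r\le K$, let $\delta_r$ be the largest power of two not exceeding $\kappa_2(\beta/4)^{37}/(r+2)$. If $[2^r,2^{r+1})\cap[K]$ contains a $\delta_r$-bad size, let $k^*$ be the largest one. All the others lie in $[k^*/2,k^*]$. Proposition~\ref{prop:count}, applied with $\beta/4$, bounds the number of bad sizes in this range by $\beta2^{r-1}$. Summing over $r$ gives at most $\beta K$ exceptions.

At every other size $k\in[2^r,2^{r+1})\cap[K]$, the algorithm stops with $\delta\ge\delta_r\ge\kappa\beta^{37}/\log 2k$. Proposition~\ref{prop:safe} completes the proof.
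\end{proof}

\begin{corollary}\label{cor:approx}
Let $k$ be a nonexceptional size in Theorem~\ref{thm:main}, and let $\eta=\kappa\beta^{37}/\log 2k$. The committee of Algorithm~\ref{alg:rule} has the following properties.
\begin{enumerate}
\item If a cohesive group exists, its EJR degree and JR degree are each at least $\eta/2$ times the optimum.
\item In every $\ell$-cohesive group, at least an $\eta/\ell$ fraction of the members approve $\ell$ winners.
\item It still satisfies EJR+ after at most $\eta n/k$ ballots are changed arbitrarily.
\end{enumerate}
\end{corollary}
\begin{proof}
The committee is safe for some $\delta\ge\eta$. Both of its degrees are at least $\max\{1,\eta n/k\}$, and both optima are at most $\lceil n/k\rceil$. This gives item~1. Every unelected candidate has fewer than $(\ell-\eta)n/k$ supporters with utility below $\ell$, which gives items~2 and~3.
\end{proof}

\section{Conclusion and Future Work}
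The worst-case EJR degree is of order $n/k^2$. We have shown that on every profile, outside any fixed small fraction of the committee sizes, degree $\Omega(n/(k\log k))$ can be reached in polynomial time. A profile can thus be close to the worst case only at rare sizes.

The main open question is whether the logarithm can be removed. It arises because we save seats at one scale of utilities while paying for the shift $\delta$ at all scales. The best bound consistent with Proposition~\ref{prop:limits} would be $\Omega(\beta n/k)$. It is also open whether a simple rule has a comparable guarantee, and whether the core admits a similar strengthening for most committee sizes.

\appendix
\section{Samples with Limited Independence}\label{app:samples}
We recall the standard construction~\cite{alon86}. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{m,1/\rho\}$ elements, and identify the candidates with distinct elements of $\mathbb F$. Fix a set of $\rho|\mathbb F|$ field elements. Draw a uniformly random polynomial of degree at most three, and select a candidate if the value at that candidate lies in the fixed set. By interpolation, the values at any four distinct points are independent and uniform. There are $|\mathbb F|^4$ outcomes.

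If $f$ counts the selected candidates among $a$ given ones, its first four moments are those of a binomial variable. In particular, $\Ex\binom f2=\rho^2\binom a2$, $\Ex(f-\rho a)^2\le\rho a$, and $\Ex(f-\rho a)^4\le3(\rho a)^2+\rho a$.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
We generalize Example~\ref{ex:parties}. Take $p$ parties, each with at least as many candidates as the largest size considered. Each party has $sb$ voters who approve exactly its candidates, and $b$ further voters approve everyone. Thus $n=(ps+1)b$.

Suppose that $p$ divides $k+1$ and $(p-1)k\ge ps+1$. Let $\ell=(k+1)/p$. The inequality is equivalent to $(s+1)b\ge\ell n/k$, so the $(s+1)b$ supporters of each party are $\ell$-cohesive. Every committee gives some party fewer than $\ell$ seats. Only $b$ supporters of that party can then approve $\ell$ winners, so the EJR degree is at most $b$.

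For the first claim, take $p=k+1$ and $s=k-1$, which gives $b=n/k^2$. For the second claim, take $s=K/4$. Exactly $K/(2p)$ sizes $k\in(K/2,K]$ have $p\mid k+1$. Each of them satisfies $(p-1)k\ge(p-1)(2s+1)\ge ps+1$, and $b\le n/(ps)\le(4/p)\cdot n/k$. \qed

\end{document}
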